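# Smallest Sizes of Markov Equivalence Classes with Given Numbers of Vertices, Edges and Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a Markov equivalence class of directed acyclic graphs (DAGs) is a product of sizes of classes represented by undirected and connected chordal graphs (UCCGs). He, Jia and Yu (2015) found five values of the number of edges $n$ at which the size of a UCCG with $p$ vertices is a function of $p$. They suggested that there are no others.

In this paper, we extend their theorem to a sharp inequality for every UCCG. All DAGs represented by a UCCG have the same multiset of in-degrees, called its profile, which is equivalent to the numbers of cliques of each size. For every profile, we give the smallest size in closed form and describe all graphs that attain it. We deduce that (1) a profile determines the size if and only if at most one in-degree is repeated, (2) the smallest size of a UCCG with $p$ vertices and $n$ edges has an explicit formula for all $p$ and $n$, and (3) the five known cases are the only ones in which $p$ and $n$ determine the size. Finally, we find the smallest size among all Markov equivalence classes with $p$ vertices and $n$ edges.

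**Keywords:** Directed acyclic graphs; Markov equivalence class; Chordal graphs; Extremal problems

## 1. Introduction

Observational data usually identify a causal DAG only up to Markov equivalence (Verma and Pearl, 1990). The number of DAGs in the equivalence class, its size, measures the uncertainty that remains. It enters criteria for choosing interventions (He and Geng, 2008) and the cost of estimating causal effects (Maathuis et al., 2009).

He et al. (2015) compute sizes by a recursion that ends in five formulas. These cover the UCCGs with $p-1$ or $p$ edges and those with at most two missing edges. He and Yu (2016) derive formulas for graphs obtained from a fixed graph by adding dominating vertices, and list them for up to five missing edges. Engel and Schmid (2026, Proposition 3.5) show that every $k$-tree with $p$ vertices has size $k!\,(k(p-k)+1)$. The size of any one given class can now be computed in polynomial time (Wienöbst et al., 2023; Liu et al., 2025).

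These results do not say how much uncertainty is forced by the numbers of vertices, edges and cliques. Bounds are known when the skeleton is a tree (Radhakrishnan et al., 2018) and for expected sizes in random models (Jahn et al., 2025). To our knowledge, the literature contains no sharp lower bound for a general number of edges.

This article determines such bounds exactly. The main result, Theorem 8, gives the smallest size and all minimizing UCCGs when the number of cliques of every size is prescribed. It yields a complete list of the clique counts that determine the size. The list is a three-parameter family with one formula, which contains the five formulas and the $k$-tree formula. It also yields the minimum for every pair $(p,n)$, and the converse suggested by He et al. (2015).

Section 2 recalls the background and defines profiles. Section 3 states the results, and Section 4 compares them with published experiments. Section 5 concludes. The proofs are in the Appendix.

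## 2. Markov Equivalence Class and Profile

A *v-structure* is an induced subgraph $u\to w\leftarrow v$. Markov equivalence of DAGs amounts to having the same skeleton and v-structures (Verma and Pearl, 1990). A class is represented by its essential graph, whose chain components are UCCGs (Andersson et al., 1997). The size of the class is the product of the sizes of these components (Gillispie and Perlman, 2002).

A *member* of a UCCG $\mathcal U$ is an acyclic orientation without v-structures, and $\mathrm{SizeMEC}(\mathcal U)$ is the number of members. A *clique* is a set of pairwise adjacent vertices. A vertex ordering is *perfect* if the earlier neighbors of every vertex form a clique. Thus an acyclic orientation is a member exactly when its topological orderings are perfect.

We write $\mathrm{pa}(v)$ for the set of parents of $v$. A *root* is a vertex without parents. An edge $u\to w$ is *covered* if $\mathrm{pa}(w)=\mathrm{pa}(u)\cup\{u\}$. We use three known facts.

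**Lemma 1**

1. *(Tarjan and Yannakakis, 1984) Maximum cardinality search visits the vertices of a chordal graph in a perfect ordering, however ties are broken. In particular, every ordering of a clique is the beginning of a perfect ordering.*
2. *(He et al., 2015, Theorem 5) Every member of a UCCG has exactly one root.*
3. *(Chickering, 1995) Two DAGs are Markov equivalent if and only if they are linked by a sequence of reversals of covered edges.*

By part 2, every nonempty initial segment of a perfect ordering of a UCCG induces a UCCG. Also, if $u$ is the last parent of $w$ in a perfect ordering, then

$$\mathrm{pa}(w)\subseteq \mathrm{pa}(u)\cup\{u\}. \tag{1}$$

The theorem that we extend is the following.

**Theorem 2 (He et al., 2015, Theorem 3)** *Let a UCCG have $p$ vertices and $n$ edges. For $n=p-1,\ p,\ \binom p2-2,\ \binom p2-1,\ \binom p2$, its size is, respectively,*

$$p,\qquad 2p,\qquad (p^2-p-4)(p-3)!,\qquad 2(p-1)!-(p-2)!,\qquad p!.$$

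From now on $p\ge2$, and $\omega$ denotes the largest number of vertices in a clique.

**Definition 3 (profile)** *The profile of a UCCG is $b=(b_0,\dots,b_{\omega-1})$, where $b_j$ is the number of vertices with exactly $j$ parents in a member. The value $j$ is* repeated *if $b_j\ge2$.*

Counting cliques by their last vertex shows that there are $\sum_j b_j\binom ji$ cliques with $i+1$ vertices. This system is triangular. Hence the profile does not depend on the member, and it carries the same information as the clique counts. In particular, $p=\sum_j b_j$ and $n=\sum_j jb_j$.

Lemma 1 gives $b_0=1$ and, by starting from a largest clique, $b_j\ge1$ for all $j<\omega$. Conversely, every sequence of positive integers with $b_0=1$ is a profile: take a clique with $\omega$ vertices and, for each $j$, join $b_j-1$ new vertices to $j$ of its vertices. This description of the clique counts of chordal graphs is known (Herzog et al., 2008; Goodarzi, 2015).

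## 3. The Smallest Size of a Markov Equivalence Class

Section 3.1 lists the profiles that determine the size. Section 3.2 treats a general profile. Section 3.3 keeps only the numbers of vertices and edges fixed.

### 3.1 Sizes Determined by the Profile

**Theorem 4** *All UCCGs with profile $b$ have the same size if and only if $b$ has at most one repeated value. If no value is repeated, the graph is complete. If $s$ is the only repeated value, then every UCCG $\mathcal U$ with profile $b$ satisfies*

$$\mathrm{SizeMEC}(\mathcal U)=\omega!+(p-\omega)\,s\cdot s!\,(\omega-s)!. \tag{2}$$

The first four formulas of Theorem 2 are the cases $(\omega,s)=(2,1)$, $(3,1)$, $(p-1,p-3)$ and $(p-1,p-2)$. The $k$-tree formula is the case $(k+1,k)$. For the particular graph in which all vertices outside a largest clique have the same neighbors, Equation (2) follows from He and Yu (2016).

**Example 1.** Suppose a UCCG has 7 vertices, 12 edges, 7 triangles and one clique with four vertices. Its profile is $(1,1,4,1)$. Its size is therefore $24+3\cdot2\cdot2!\cdot2!=48$, however the cliques are arranged.

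### 3.2 The Smallest Size for a General Profile

#### 3.2.1 Sub-classes That Start with a Clique

A member *starts with* a clique $S$ if no vertex of $S$ has a parent outside $S$. Reordering $S$ in such a member gives another one. Hence the number of members that start with $S$ and induce a prescribed order on $S$ does not depend on that order. We denote it by $g_{\mathcal U}(S)$.

For $S=\{v\}$, this is the size of the $v$-rooted sub-class of He et al. (2015). The use of cliques in place of roots is due to Wienöbst et al. (2023). We first bound $g_{\mathcal U}(S)$ by the gaps between repeated values.

**Lemma 5** *Let $S$ be a clique of a UCCG $\mathcal U$ with $1\le|S|<\omega$. Let $\omega-1=t_0>t_1>\dots>t_q=|S|$ be integers that include every repeated value strictly between $|S|$ and $\omega-1$. Then*

$$g_{\mathcal U}(S)\ge\prod_{i=1}^q(t_{i-1}-t_i+1)!.$$

The next lemma describes the effect of adding one vertex. For $S$ consisting of dominating vertices, the same increment appears in He and Yu (2016).

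**Lemma 6** *Let $S$ be a clique with $s\ge1$ vertices in a UCCG $\mathcal H$. Form $\mathcal H'$ by adding a vertex $x$ whose set of neighbors is $S$.*

1. *We have*
$$\mathrm{SizeMEC}(\mathcal H')\ge\mathrm{SizeMEC}(\mathcal H)+s\cdot s!\,g_{\mathcal H}(S).$$
*Equality holds if and only if every member of $\mathcal H'$ in which $x$ has a child starts with $S\cup\{x\}$.*
2. *Suppose no value below $s$ is repeated in $\mathcal H$. Then equality holds. Moreover, for every clique $T$ of $\mathcal H'$ with $|T|\ge s$, we have $g_{\mathcal H'}(T)=g_{\mathcal H}(T)$ if $x\notin T$, and $g_{\mathcal H'}(T)=g_{\mathcal H}(S)$ if $x\in T$.*

#### 3.2.2 The Minimum and the Graphs That Attain It

Given a profile $b$, put $s_0=\omega-1$, and let $s_1>\dots>s_\ell$ be the repeated values below $s_0$. For $0\le i\le\ell$, define

$$a_i=b_{s_i}-1,\qquad \Gamma_i=\prod_{j=1}^{i}(s_{j-1}-s_j+1)!.$$

Thus $\Gamma_0=1$, $a_0\ge0$, and $a_i\ge1$ for $i\ge1$.

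**Definition 7 (tapered graph)** *A* staged construction *for $b$ begins with a complete graph on $\omega$ vertices. In stage $i=0,\dots,\ell$, it adds $a_i$ vertices one at a time, joining each to a clique $S$ of the current graph with $|S|=s_i$. Let $\mathcal U_i$ be the graph at the end of stage $i$. A UCCG is* tapered *if it has a staged construction in which every step satisfies the following condition.*

> **(T)** *If $i\ge1$ and $S$ contains no vertex added in stage $i$, then $S$ lies in exactly one maximal clique of $\mathcal U_{i-1}$, and that clique has $s_{i-1}+1$ vertices.*

**Theorem 8 (main theorem)** *Every UCCG $\mathcal U$ with profile $b$ satisfies*

$$\mathrm{SizeMEC}(\mathcal U)\ \ge\ \Lambda(b):=\omega!+\sum_{i=0}^{\ell}a_i\,s_i\cdot s_i!\;\Gamma_i. \tag{3}$$

*Equality holds if and only if $\mathcal U$ is tapered. Tapered graphs exist for every profile.*

One maximum cardinality search finds the profile. For an arbitrary essential graph, the bounds for the chain components with at least two vertices can be multiplied.

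**Example 2.** For $b=(1,2,2,1)$, we have $\Lambda(b)=24+8+4=36$. Begin with the clique $\{v_1,v_2,v_3,v_4\}$, join $x$ to $v_1$ and $v_2$, and add a vertex $y$ with one neighbor.

- If the neighbor is $x$, the graph is tapered and has size 36.
- If it is $v_3$, the maximal clique in (T) is too large, and the size is 38.
- If it is $v_1$, the maximal clique in (T) is not unique, and the size is 40.

He et al. (2015) show that rooted sub-classes are nonempty. We obtain a sharp quantitative form.

**Corollary 9** *Every rooted sub-class of a UCCG contains at least $2^{\omega-2}$ DAGs, so the size is at least $2^{\omega-2}p$. For each $\omega\ge2$, the constant $2^{\omega-2}$ is best possible in both statements.*

### 3.3 The Smallest Size for Given Numbers of Vertices and Edges

For $1\le j\le p-1$, put

$$n_j=jp-\binom{j+1}2=\binom p2-\binom{p-j}2.$$

Given $p-1\le n\le\binom p2$, let $k$ be the least index with $n\le n_k$, and put $h=n_k-n$. Then $0\le h\le p-k-1$, and $h=0$ if $k=1$. Let $b^*=(b_0^*,\dots,b_k^*)$ be the profile with $b^*_k=p-k-h$, $b^*_{k-1}=h+1$, and all other entries equal to 1.

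**Theorem 10** *The smallest size of a UCCG with $p$ vertices and $n$ edges is*

$$L(p,n)=(k+1)!+(p-k-1-h)\,k\cdot k!+2h\,(k-1)\,(k-1)!.$$

*The minimizers are exactly the tapered graphs with profile $b^*$.*

When $h=0$, the minimizers are exactly the $k$-trees. The theorem also gives the converse of Theorem 2.

**Corollary 11** *All UCCGs with $p$ vertices and $n$ edges have the same size if and only if $n$ is one of the five values in Theorem 2.*

Classes with v-structures can be much smaller than $L(p,n)$. Their minimum can also be determined.

**Theorem 12** *Let $m=\binom p2-n\ge1$, and consider all Markov equivalence classes of DAGs with $p$ vertices and $n$ edges.*

1. *If $m\le(p-1)/2$, the smallest size is the minimum of*
$$\Phi(c_0,\dots,c_m)=(2c_0-1)(c_0-1)!\;c_1!\cdots c_m!$$
*over positive integers with $c_0+\dots+c_m=p-m$.*
2. *If $m>(p-1)/2$, the smallest size is 1, except that it is 2 when $n=1$.*

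For a fixed $c_0$, the product is smallest when $c_1,\dots,c_m$ differ by at most one. So only $c_0$ has to be varied.

## 4. Numerical Results

The values in this section are evaluations of Theorem 10. No simulation is involved.

For three missing edges and $p\ge4$, we get $L(p,n)=(3p-8)(p-3)!$. For $p=5,6,7,8$, this gives 14, 60, 312 and 1920. These agree with the sample minima in Table 1 of He et al. (2015).

For $n=rp$ with a positive integer $r$ and $p\ge\binom{r+2}2$, we have $k=r+1$ and $h=p-\binom{r+2}2$. The minimum is then linear in $p$, with slope $2r\cdot r!$. Table 1 shows that the very large sizes observed for sampled sparse UCCGs are not forced by their numbers of edges.

**Table 1:** Exact minima, and the sample means reported in Table 2 of He et al. (2015).

| $r$ | $L(p,rp)$ | Minimum at $p=100$ | Sample mean at $p=100$ |
|---|---|---|---|
| 2 | $8p+12$ | 812 | $2.6\times10^{19}$ |
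| 3 | $36p+240$ | 3,840 | $9.1\times10^{27}$ |
| 4 | $192p+3240$ | 22,440 | $1.5\times10^{34}$ |
| 5 | $1200p+40320$ | 160,320 | $3.8\times10^{40}$ |

## 5. Conclusions

We have determined the smallest size of a UCCG, and all minimizing graphs, for every profile and for every pair $(p,n)$. The five formulas of He et al. (2015) share one explanation: their edge counts force a profile with at most one repeated value. This property characterizes the profiles that determine the size. We have also found the smallest size for given $p$ and $n$ when v-structures are allowed. The largest size for a general profile is not determined here.

## Appendix A. Proofs

Theorem 4 is proved after Theorem 8, on which it depends. We use the inequality

$$(\alpha+1)!\,(\beta+1)!<(\alpha+\beta+1)!\qquad\text{for integers }\alpha,\beta\ge1. \tag{4}$$

It holds because $2\cdot3\cdots(\beta+1)<(\alpha+2)\cdots(\alpha+\beta+1)$.

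**Proof of Lemma 5:**

Call a directed path *covered* if all its edges are covered. Such blocks of vertices with shared parents also appear in the intervention bounds of Porwal et al. (2022).

Let $z_1\to\dots\to z_c$ be a covered path in a member, and put $P=\mathrm{pa}(z_1)$. Then $\mathrm{pa}(z_i)=P\cup\{z_1,\dots,z_{i-1}\}$. So in a topological ordering we may move $z_2,\dots,z_c$ directly behind $z_1$. Since $P\cup\{z_1,\dots,z_c\}$ is a clique, every permutation of this block gives a perfect ordering. The parents of all other vertices are unchanged, so covered paths disjoint from this one remain covered. Hence vertex-disjoint covered paths can be reordered independently, and different choices give different members.

Now fix a perfect ordering that begins with $S$. For $|S|<j\le\omega-1$, let $w_j$ be the first vertex with at least $j$ parents, and let $u_j$ be its last parent. Then $u_j$ has at most $j-1$ parents. By (1), $u_j$ has exactly $j-1$ parents, $w_j$ has exactly $j$, and $u_j\to w_j$ is covered. Neither vertex lies in $S$, whose vertices have fewer than $|S|$ parents.

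If $t_i<j<t_{i-1}$, then $b_j=1$, so $w_j=u_{j+1}$. The edges $u_j\to w_j$ with $t_i<j\le t_{i-1}$ therefore form a covered path $C_i$, whose vertices have in-degrees $t_i,\dots,t_{i-1}$.

Two of these paths can meet only when the last vertex of $C_{i+1}$ is the first vertex of $C_i$. In that case we concatenate them. By (4), this increases the product of the factorials of the numbers of vertices on the paths. We end with vertex-disjoint covered paths outside $S$. Reordering them gives at least $\prod_i(t_{i-1}-t_i+1)!$ members, all starting with $S$ in the same order. ∎

**Proof of Lemma 6:**

Put $Q=S\cup\{x\}$.

*Part 1.* The members of $\mathcal H'$ in which $x$ has no child correspond bijectively to the members of $\mathcal H$. A member that starts with $Q$ is obtained, in a unique way, from a member of $\mathcal H$ that starts with $S$, by inserting $x$ at one of the $s+1$ positions in the order on $S$. Hence $g_{\mathcal H'}(Q)=g_{\mathcal H}(S)$. The vertex $x$ has a child for exactly $s$ of these positions. This proves the inequality and the condition for equality.

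*Part 2.* In any perfect ordering of $\mathcal H$, the $i$-th vertex has at most $i-1$ parents. No value below $s$ is repeated, so the first $s$ vertices have in-degrees $0,1,\dots,s-1$, in this order. All other vertices have at least $s$ parents. The same holds in $\mathcal H'$, whose profile differs from that of $\mathcal H$ only at the value $s$.

Suppose $x$ has a child in a member $\mathcal D'$. Then the last vertex $u$ of $Q$ is a child of $x$. Its parents form a clique containing $x$, so they are exactly $Q\setminus\{u\}$. In $\mathcal D'-x$, the vertex $u$ has $s-1$ parents. It is therefore the $s$-th vertex, and $S$ consists of the first $s$ vertices. Thus $\mathcal D'$ starts with $Q$, and equality holds in part 1.

Now consider the members of $\mathcal H'$ that start with $T$. If $x\notin T$, the $s$ vertices with fewer than $s$ parents lie in $T$. Then $x$ has $s$ parents and no child, which gives $g_{\mathcal H'}(T)=g_{\mathcal H}(T)$.

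If $x\in T$, then $T=Q$ or $T=Q\setminus\{y\}$ for some $y\in S$. The first case was treated in part 1. In the second case, $y$ is a child of $x$. So the members that start with $T$ are exactly those that start with $Q$ and place $y$ last in $Q$. Hence $g_{\mathcal H'}(T)=g_{\mathcal H'}(Q)=g_{\mathcal H}(S)$. ∎

The proof of Theorem 8 needs one more lemma.

**Lemma 13** *A staged construction for $b$ produces a graph of size $\Lambda(b)$ if all its steps satisfy (T). Otherwise it produces a graph of larger size.*

**Proof** Let $K$ be the initial clique. For an added vertex $x$, let $S_x$ be the clique to which it is joined, and put $Q_x=S_x\cup\{x\}$. Let $\gamma(x)$ be the value of $g(S_x)$ just before $x$ is added.

The numbers $|S_x|$ never increase, so part 2 of Lemma 6 applies at every step. The final size is therefore

$$\omega!+\sum_x|S_x|\cdot|S_x|!\;\gamma(x).$$

The same lemma shows that $g(K)=1$ throughout. It also shows that, from the moment $x$ is added,

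$$g(T)=\gamma(x)\quad\text{whenever } x\in T\subseteq Q_x\text{ and }|T|\ge|S_x|. \tag{5}$$

By induction, $S_x$ is smaller than every maximal clique present before $x$ is added. So at any time the maximal cliques are $K$ and the sets $Q_x$ created so far.

For $x$ in stage $i$, Lemma 5 with the sequence $s_0>\dots>s_i$ gives $\gamma(x)\ge\Gamma_i$. It suffices to prove the following claim: if equality holds for all vertices added before $x$, then $\gamma(x)=\Gamma_i$ if and only if the step adding $x$ satisfies (T). Write $S=S_x$.

If $S$ contains a vertex of stage $i$, let $y$ be the last such vertex. Then $y\in S\subseteq Q_y$, and (5) gives $\gamma(x)=\gamma(y)=\Gamma_i$. If $i=0$ and $S\subseteq K$, Lemma 6 gives $\gamma(x)=1=\Gamma_0$. In both cases (T) holds trivially.

In the remaining case, $i\ge1$ and $S$ lies in $\mathcal W=\mathcal U_{i-1}$. Lemma 6 gives $\gamma(x)=g_{\mathcal W}(S)$. Let $Q\supseteq S$ be any maximal clique of $\mathcal W$. For some $j<i$, it has $s_j+1$ vertices and $g_{\mathcal W}(Q)=\Gamma_j$. Counting the members that start with $Q$ and place $S$ first in a prescribed order, we get

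$$g_{\mathcal W}(S)\ \ge\ (s_j-s_i+1)!\;\Gamma_j\ \ge\ \Gamma_i. \tag{6}$$

The second inequality follows from (4), and it is an equality exactly when $j=i-1$.

Suppose $Q$ is the only maximal clique containing $S$, and consider a member that starts with $S$. For $w\in Q\setminus S$, the clique $\mathrm{pa}(w)\cup\{w\}$ contains $S$, so it lies in $Q$. The member therefore starts with $Q$. Thus the first inequality in (6) is an equality, and $\gamma(x)=\Gamma_i$ exactly when $|Q|=s_{i-1}+1$.

Suppose instead that several maximal cliques of $\mathcal W$ contain $S$, and let $Q_y$ be the last one created. The earlier ones do not contain $y$, so $S\subseteq S_y$. Take $Q$ to be a maximal clique that contains $S_y$ and was created before $y$ was added. Since $|S_y|>s_i$, there is a vertex $z\in S_y\setminus S$. By Lemma 1, some perfect ordering of $\mathcal W$ begins with $S,y,z$. Its member starts with $S$. It does not start with $Q$, because $z\in Q$ has the parent $y\notin Q$. The first inequality in (6) is strict, so $\gamma(x)>\Gamma_i$. ∎

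**Proof of Theorem 8:**

*The bound.* Choose a perfect ordering that begins with a largest clique $K$, and add the other vertices in this order. Exactly $a_i$ of them have $s_i$ parents, for $0\le i\le\ell$, and this accounts for all of them.

Every intermediate graph is a UCCG with the same $\omega$, and its repeated values are repeated in $b$. By Lemmas 5 and 6, adding a vertex with $s_i$ parents raises the size by at least $s_i\cdot s_i!\,\Gamma_i$. The initial size is $\omega!$, so (3) follows.

*Equality.* Tapered graphs attain (3) by Lemma 13. Conversely, suppose $\mathcal U$ attains it. Then equality holds in part 1 of Lemma 6 at every step above.

Let $x\notin K$ have $s$ parents, and suppose its last parent $u$ is outside $K$. By (1), $u$ has at least $s-1$ parents. Assume it has exactly $s-1$, so that $u\to x$ is covered. The clique $Q=\mathrm{pa}(x)\cup\{x\}$ cannot contain the maximal clique $K$. Choose $z\in K\setminus Q$.

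In the graph obtained just after adding $x$, reorder $K$ so that $z$ comes first, and reverse $u\to x$. The result is a member in which $x$ has a child. Its unique root is $z\notin Q$, so it does not start with $Q$. This contradicts the condition for equality in Lemma 6. Hence $u$ has at least $s$ parents.

All other parents of $x$ are parents of $u$. If instead the last parent of $x$ lies in $K$, then all its parents do. By induction along the ordering, every parent of $x$ outside $K$ therefore has at least as many parents as $x$.

Sort the vertices outside $K$ by decreasing in-degree, keeping ties in their original order. This gives a topological ordering of the same member, and hence a staged construction of $\mathcal U$. By Lemma 13, all its steps satisfy (T).

*Existence.* In stage 0, join the new vertices to any $s_0$ vertices of $K$. At the start of stage $i\ge1$, let $y$ be the last vertex added, or any vertex of $K$ if none has been added. It lies in exactly one maximal clique of $\mathcal U_{i-1}$, which has $s_{i-1}+1$ vertices. Join all vertices of stage $i$ to one $s_i$-subset of this clique that contains $y$. Then (T) holds. ∎

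**Proof of Corollary 9:**

Apply Lemma 5 with $S=\{v\}$ and the sequence $\omega-1,\omega-2,\dots,1$, and sum over $v$.

For sharpness, fix $\omega$ and let $p$ grow. Take $b_1=p-2\omega+3$ and $b_j=2$ for $1<j<\omega$. Then $\Lambda(b)=2^{\omega-2}p+O(1)$, and this size is attained by Theorem 8. So the average size of the $p$ rooted sub-classes tends to $2^{\omega-2}$. ∎

**Proof of Theorem 4:**

If no value is repeated, then $p=\omega$. Suppose $s$ is the only repeated value. Then any perfect ordering that begins with a largest clique is a staged construction. If $s=\omega-1$, there is only stage 0. Otherwise $\ell=1$ and $\mathcal U_0$ is complete. In both cases (T) holds, so the size is $\Lambda(b)$, which equals (2).

Suppose at least two values are repeated. Then $\ell\ge1$, and a staged construction adds some vertex $y$ before stage $\ell$. In the notation of Lemma 13, $S_y$ has more than $s_\ell$ vertices and lies in at least two maximal cliques of $\mathcal U_{\ell-1}$. Join the vertices of stage $\ell$ to an $s_\ell$-subset of $S_y$. This violates (T), so the size exceeds $\Lambda(b)$ by Lemma 13. A tapered graph with the same profile has size $\Lambda(b)$. ∎

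**Proof of Theorem 10:**

The profile $b^*$ has $p$ vertices and $n$ edges, and $\Lambda(b^*)=L(p,n)$. By Theorem 8, it remains to show that $\Lambda(b)>L(p,n)$ for every other profile $b$ with these numbers.

We have $n\le\binom\omega2+(p-\omega)(\omega-1)=n_{\omega-1}$, so $\omega\ge k+1$. Remove one copy of each of $0,1,\dots,k$ from the multiset of in-degrees. The remaining multiset $E$ consists of $p-k-1$ positive integers with sum $k(p-k-1)-h$.

Substitute $\omega!=(k+1)!+\sum_{d=k+1}^{\omega-1}d\cdot d!$ in (3). Then $\Lambda(b)-(k+1)!$ is a sum with one term for each element $d$ of $E$. This term is at least $d\cdot d!$. If $d<k$, it is at least $2d\cdot d!$, because $\Gamma_i\ge2$ for $i\ge1$.

Let $A$ be the affine function with $A(k)=k\cdot k!$ and $A(k-1)=2(k-1)(k-1)!$. Its slope is

$$\sigma=(k^2-2k+2)(k-1)!,\qquad 0<\sigma\le k\cdot k!.$$

For $d\in\{k-1,k\}$, the term of $d$ is at least $A(d)$. For every other $d$, it is strictly larger:

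- If $1\le d\le k-2$, then $A(d)\le A(k-2)=-(k-2)^2(k-1)!\le0$.
- If $d>k$, then $A(d)\le(d-k+1)\,k\cdot k!<d\cdot d!$.

Consequently,

$$\Lambda(b)\ge(k+1)!+\sum_{d\in E}A(d)=(k+1)!+(p-k-1)A(k)-h\sigma=L(p,n).$$

Equality requires every element of $E$ to be $k-1$ or $k$. The sum of $E$ then forces $b=b^*$. ∎

**Proof of Corollary 11:**

Theorem 2 gives one direction. For the other, suppose $p$ and $n$ determine the size. By Theorem 10, $b^*$ is the only profile with these numbers. By Theorem 4, all elements of its multiset $E$ are equal.

If $k=1$, then $n=p-1$. If $k\ge2$ and $|E|\le1$, then $k\ge p-2$, so $n>n_{k-1}\ge\binom p2-3$.

Otherwise $k\ge2$, and $E$ consists of at least two copies of some $d\in\{k-1,k\}$. If $d\ge2$, replacing two copies by $d-1$ and $d+1$ gives a second profile with the same $p$ and $n$, which is impossible. Hence $d=1$ and $k=2$, so $n=3+(p-3)=p$. ∎

**Proof of Theorem 12:**

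*Part 1, lower bound.* The function $\Phi$ is nondecreasing in each entry. Consider a vector of at most $m+1$ nonnegative integers, with positive first entry and sum at least $p-m$. Pad it to length $m+1$ with ones and replace its zeros by ones; this does not change $\Phi$. Since $p-m\ge m+1$, we can then lower entries, keeping them positive, until the sum is $p-m$. So the value of $\Phi$ at any such vector is at least the stated minimum.

Fix a topological ordering of a DAG with $m$ missing edges. Call a vertex *full* if all earlier vertices are its parents. There are $m'$ other vertices, where $1\le m'\le m$. They split the full vertices into runs of lengths $c_0\ge1$ and $c_1,\dots,c_{m'}\ge0$, with sum $p-m'$.

The runs can be permuted independently within the class. Indeed, for a vertex in a run, the nonadjacent pairs of parents are the nonadjacent pairs preceding the run, whatever the order inside it.

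Let $x$ be the first vertex that is not full. Suppose $x$ is nonadjacent to exactly one earlier vertex. The first $c_0+1$ vertices then induce a complete graph minus one edge, oriented without v-structures. This graph has $(2c_0-1)(c_0-1)!$ acyclic orientations without v-structures, by Theorem 2 if $c_0\ge2$ and trivially if $c_0=1$. Substituting any of them preserves the class. So the size is at least $\Phi(c_0,\dots,c_{m'})$.

If $x$ is nonadjacent to at least two earlier vertices, then $m'\le m-1$. The size is then at least $c_0!\cdots c_{m'}!=\Phi(1,c_0,\dots,c_{m'})$. In both cases the first paragraph applies.

*Part 1, attainment.* Order the vertices as $C_0,x_1,C_1,\dots,x_m,C_m$, where $|C_i|=c_i\ge1$, and fix $u\in C_0$. Include all forward edges except $u\to x_1,\dots,u\to x_m$. The v-structures are $u\to w\leftarrow x_i$ for $w\in C_j$ with $j\ge i$.

Consider an equivalent DAG. For $w\in C_i$ with $1\le i<m$, it contains $w\to x_{i+1}$, since otherwise $u\to w\leftarrow x_{i+1}$ would be a new v-structure. For $y\in C_0\setminus\{u\}$ and $w\in C_1$, it contains $y\to w$, since otherwise acyclicity would force the new v-structure $u\to y\leftarrow x_1$.

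So the blocks $C_0\cup\{x_1\},C_1,\{x_2\},C_2,\dots,C_m$ occur in this order in every equivalent DAG, and the first block contains no v-structure. The size is at most $\Phi(c_0,\dots,c_m)$, which matches the lower bound.

*Part 2.* A DAG with one edge has a class of size 2, and the case $n=0$ is trivial. Put $N_p=\binom p2-\lfloor p/2\rfloor$. The hypothesis gives $n\le N_p$. By Lemma 1, it suffices to construct a DAG without covered edges for every $p\ge3$ and $2\le n\le N_p$.

For $p=3$, take a v-structure. Let $p\ge4$. If $n\le N_{p-1}$, add an isolated vertex to the DAG constructed for $(p-1,n)$.

Otherwise let $\mathcal D$ be the DAG constructed for $(p-1,N_{p-1})$, and put $d=n-N_{p-1}$. Add a childless vertex with $d$ parents. No covered edge arises if its parent set differs from all $p-1$ sets $\mathrm{pa}(v)\cup\{v\}$ of $\mathcal D$. Such a choice exists:

- If $1\le d\le p-2$, there are at least $p-1$ sets of size $d$. The excluded sets do not all have the same size, because $\mathcal D$ has both a root and an edge.
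- If $d=p-1$, then $p$ is odd. The last vertex of $\mathcal D$ has $N_{p-1}-N_{p-2}=p-3$ parents, and the earlier vertices have at most $p-3$. So the full vertex set of $\mathcal D$ is not excluded. ∎
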